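# ConePredict: Optimal Regret Under Adversarial Constraints with Logarithmically Many Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** *ConePredict* is an online meta-algorithm that learns the cheapest policy satisfying a stream of adversarial convex constraints, each revealed only after the algorithm has acted. The motivating case is learning when to refuse a prediction subject to a target error rate. Over $T$ rounds in dimension $d$, its regret is at most $1+7\sqrt T$, and it violates a constraint by more than $1/T$ in only $O(d\log T)$ rounds. The general bounds we know of at this regret allow a total violation polynomial in $T$. We determine the minimax total violation. It is $\Theta\big((\log T)^{(d-1)/(d+1)}\big)$ in every fixed dimension, and $\Theta\big(\min\{\sqrt d\log T,\sqrt{T\log T}\}\big)$ whenever $d\ge\ln\ln T$. One algorithm attains both rates. We also find the optimal trade-off between errors and refusals for a finite pool of refusing predictors.

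## 1 Introduction

A prediction system that may refuse has two goals. It must keep its errors below a target, and subject to that it should refuse as little as possible. SafePredict, due to Kocak, Ramirez, Erkip and Shasha [1], meets the first goal asymptotically on arbitrary data. It uses only the past losses of a base predictor, so it cannot learn *which* inputs to refuse. Its experiments leave that task to a confidence-based rule, with no guarantee relative to the best such rule.

Can the best refusal rule be learned on arbitrary data while the error target is almost never missed? This is an instance of a general problem, online convex optimization with adversarial constraints. Existing bounds for that problem suggest a polynomial trade-off between the two goals. We show that there is no such trade-off, and we determine the remaining cost, including its logarithmic factors.

### 1.1 Prior Work

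The trade-off between errors and refusals goes back to Chow [2]. Reliable agnostic learning [3] seeks the least-refusing reliable predictor from i.i.d. data. In the online setting, the KWIK model and its extensions [4, 5, 6] assume a predictor that always answers and is almost always right. Polynomial trade-offs arise when labels are seen only after refusals [7], or when the learner cannot tell which refusals are charged [8, 9].

The study of adversarial constraints begins with an impossibility result. Mannor, Tsitsiklis and Yu [10] showed that one cannot in general meet an average constraint while competing with every policy that meets it. The standard benchmark is therefore the best policy that satisfies each constraint.

For this benchmark and regret $O(\sqrt T)$, Guo et al. [11] obtained total violation $O(T^{3/4})$. Sinha and Vaze [12] improved this to $O(\sqrt T\log T)$ and gave an $\Omega(\sqrt T)$ lower bound in a dimension that grows with $T$. They later obtained regret $\tilde O(\sqrt{dT}+T^a)$ with violation $\tilde O(dT^{1-a})$ for $a\in[0,1]$, and an analogous trade-off for finitely many experts [13]. Balasundaram, Mahendran and Vaze [14] reached violation $O(T^{1/3})$ with regret $O(\sqrt T)$ for $d=2$. We know of no earlier general bound with regret $O(\sqrt T)$ and subpolynomial violation for any $d\ge2$.

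Several of our ingredients are known. Averaging over learning rates comes from Squint and MetaGrad [15, 16], and lifting a decision set to a cone appears in [17]. Cutting through a centroid is the center-of-gravity method [18], and Gaussian-weighted centroids were used to chase nested convex bodies in [19]. Our cap count is in the spirit of Dudley [20]. The lower bounds combine the hypercube example of [21] with a sequence of phases after any of which the adversary may stop, as in bandits with knapsacks [22].

The new step is to choose a joint prior on policies and learning rates that is log-concave on the cone. The point that controls regret is then also a centroid.

### 1.2 Contributions

1. ConePredict has regret at most $1+7\sqrt T$ and only $O(d\log T)$ violations larger than $1/T$. For $d\log T\le T$, that many are necessary even when costs are ignored.
2. Its total violation is minimax optimal in every fixed dimension and for all $d\ge\ln\ln T$. In particular, the optimal dimension-free bound is $\Theta(\sqrt{T\log T})$.
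3. An adaptive variant keeps the violation bounds and has regret $O(d\log T)$ on exp-concave costs.
4. Given $N$ refusing predictors, one can refuse at most $R$ more times than the best one with loss at most $B$, while suffering loss $O\big((B+\log N)\log(2T/R)\big)$. Theorem 5.2 gives a matching lower bound.

Section 2 states the problem and the main theorem. Section 3 analyzes ConePredict, and Section 4 gives the two variants. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.3 Notation

Norms are Euclidean, and $a_+=\max\{a,0\}$.

| Notation | Description | Section |
|---|---|---|
| $X,\ X^*$ | Policies, feasible policies | 2.1 |
| $f_t,\ g_t$ | Cost and constraint in round $t$ | 2.1 |
| $V_T,\ M_T$ | Total violation, number of violations above $1/T$ | 2.1 |
| $\mathrm{Reg}_T$ | Regret to the best feasible policy | 2.1 |
| $\Lambda,\ \beta$ | $6+\ln T$ and $T/(d\Lambda)$ | 3 |
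| $(x,\eta)$ | An expert: a policy and a learning rate | 3 |
| $\pi,\ w_t,\ W_t$ | Prior, weight function, total weight | 3 |

## 2 Problem Setup and Background

### 2.1 Problem Formulation

Let $X$ be a compact convex subset of the unit ball of $\mathbb R^d$ with nonempty interior, and let the horizon $T\ge2$ be known. In round $t$:

1. The algorithm chooses a policy $x_t\in X$.
2. The adversary reveals convex 1-Lipschitz functions $f_t,g_t:\mathbb R^d\to\mathbb R$.

The only assumption is that $X^*=\{x\in X: g_t(x)\le0\text{ for all }t\}$ is nonempty.

**Definition 2.1.** *Validity* is measured by
$$V_T=\sum_{t=1}^T g_t(x_t)_+,\qquad M_T=\#\{t: g_t(x_t)>1/T\}.$$
*Efficiency* is measured by
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in X^*}\sum_{t=1}^T f_t(x).$$

**Refusals as a special case.** Suppose data arrive in $T$ blocks of $n$ points. Point $i$ has a feature vector $\phi_i$ with $\|\phi_i\|\le G$, and a base predictor suffers loss $l_i\in[0,1]$ on it. Policy $x$ accepts the prediction with probability $\langle x,\phi_i\rangle$, which we assume lies in $[0,1]$. For a target error rate $\epsilon\in(0,1)$, put
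$$f_t(x)=\frac1{nG}\sum_{i\in\text{block }t}\big(1-\langle x,\phi_i\rangle\big),\qquad g_t(x)=\frac1{nG}\sum_{i\in\text{block }t}\langle x,\phi_i\rangle(l_i-\epsilon).\tag{1}$$
Then $g_t(x)\le0$ says that $x$ meets the target in block $t$. If $X$ contains the always-refusing policy $0$, then $X^*$ is nonempty for all data.

For example, divide a confidence score into $d$ bins. Take $X=[0,d^{-1/2}]^d$ and let $\phi_i$ be $\sqrt d$ times the indicator vector of the bin. The policies are then all assignments of acceptance probabilities to bins.

**Definition 2.2.** Let $X$ be the unit ball. Consider all algorithms, possibly randomized, whose expected regret is at most $R$ on every sequence with $X^*\neq\emptyset$. The *minimax violation* $\mathcal V(d,T,R)$ is the infimum of their worst-case expected values of $V_T$.

**Theorem 2.1 (Main theorem).** *Fix $\gamma\in(0,1/2)$, and let $8\sqrt T\le R\le T^{1-\gamma}$ with $T$ sufficiently large.*

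*(a) For each fixed $d\ge1$, with constants depending on $d$ and $\gamma$,*
$$\mathcal V(d,T,R)=\Theta\Big((\log T)^{\frac{d-1}{d+1}}\Big).$$

*(b) For all $d\ge\ln\ln T$, with constants depending only on $\gamma$,*
$$\mathcal V(d,T,R)=\Theta\Big(\min\big\{\sqrt d\,\log T,\ \sqrt{T\log T}\big\}\Big).$$

Thus raising the regret allowance from $8\sqrt T$ to $T^{0.99}$ changes the best violation by only a constant factor. The upper bounds are Corollary 3.1.1 and Theorem 3.5. They hold for every $X$ and against adaptive adversaries. The lower bounds are proved in Section 5.1.

### 2.2 Log-Concave Weights

We use three published facts.

**Lemma 2.2** (Grünbaum's inequality for log-concave densities [23]). *Under a log-concave probability density, every closed halfspace containing the mean has mass at least $1/e$.*

**Lemma 2.3** (Prékopa–Leindler; see [24]). *If nonnegative integrable functions satisfy $h\big(\frac{z+z'}2\big)\ge\sqrt{h_0(z)h_1(z')}$ for all $z,z'$, then $\int h\ge\sqrt{\int h_0\int h_1}$.*

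**Lemma 2.4** (Brascamp–Lieb [24]). *If the density of $z$ is $e^{-\beta\|z\|^2/2}$ times a log-concave function, then its covariance is at most $I/\beta$.*

Every exponential tilt of such a density has the same form. Its log moment generating function therefore has Hessian at most $I/\beta$, so for every vector $\ell$,
$$\mathbb E\,e^{\langle \ell,\,z-\mathbb Ez\rangle}\le e^{\|\ell\|^2/(2\beta)}.\tag{2}$$

## 3 Reliable Prediction on a Cone

An expert is a pair $(x,\eta)\in X\times(0,\infty)$. Experts with a large learning rate $\eta$ control the regret. Experts with a tiny one hardly react to costs, and a feasible one acts like the dummy predictor of [1]: it keeps the total weight from vanishing. We will show that each violation removes a constant fraction of that weight.

Put $\Lambda=6+\ln T$ and $\beta=T/(d\Lambda)$. Let $\pi$ be the probability measure on experts with density proportional to
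$$\eta^{5d}\exp\Big(-d\|x\|^2-\tfrac\beta2\eta^2\big(1+\|x\|^2\big)\Big).\tag{3}$$

> **Algorithm 1: ConePredict**
>
> Start with $w_1\equiv1$.>
> For $t=1,\dots,T$:
> 1. Play $x_t=\int\eta x\,w_t\,d\pi\big/\int\eta\,w_t\,d\pi$.
> 2. Take subgradients $c_t\in\partial f_t(x_t)$ and $u_t\in\partial g_t(x_t)$. Put $v_t=(g_t(x_t)-1/T)_+$.
> 3. Set $w_{t+1}=w_te^{r_t}$, where $r_t(x,\eta)=\eta\langle c_t,x_t-x\rangle$.
> 4. If $v_t>0$, set $w_{t+1}(x,\eta)=0$ wherever $\langle u_t,x-x_t\rangle>-v_t$.

Write $W_t=\int w_t\,d\pi$ and $\mu_t=w_t\pi/W_t$. Fix $x^*\in X^*$ and let
$$Y=x^*+\frac{X-x^*}{2T}\subseteq X.$$
Each $x\in Y$ is within $1/T$ of $x^*$, so $g_t(x_t)+\langle u_t,x-x_t\rangle\le g_t(x)\le1/T$. Hence step 4 never removes an expert whose policy lies in $Y$. In particular $W_t>0$, and the algorithm is well defined.

### 3.1 Validity

**Theorem 3.1.** *Algorithm 1 satisfies*
$$\sum_{t:\,v_t>0}\big(1+d\,v_t^2\big)\le320\,d\Lambda.\tag{4}$$

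The proof uses a change of variables and three lemmas. Identify $(x,\eta)$ with the point $z=(\eta x,\eta)$ of the convex cone over $X$ in $\mathbb R^{d+1}$. Since $dz=\eta^d\,dx\,d\eta$, the density of $\pi$ with respect to $dz$ is proportional to
$$\exp\big(-d\,\psi(z)-\beta\|z\|^2/2\big),\qquad \psi(z)=\|x\|^2-4\ln\eta.$$

**Lemma 3.2.** *For points $z,z'$ of the cone with policies $x,x'$,*
$$\psi(z)+\psi(z')-2\psi\Big(\frac{z+z'}2\Big)\ge\frac{\|x-x'\|^2}4.$$
*In particular, $\psi$ is convex.*

*Proof.* Put $\bar x=(x+x')/2$, $\Delta=x-x'$ and $q=(\eta-\eta')/(2(\eta+\eta'))$. The midpoint has policy $x_m=\bar x+q\Delta$. Since $\|x_m+\bar x\|\le2$,
$$\|x\|^2+\|x'\|^2-2\|x_m\|^2=\frac{\|\Delta\|^2}2-2q\langle\Delta,x_m+\bar x\rangle\ge\frac{\|\Delta\|^2}2-4|q|\,\|\Delta\|\ge\frac{\|\Delta\|^2}4-16q^2.$$
The logarithmic terms contribute $-4\ln(1-4q^2)\ge16q^2$. This proves the inequality, and a continuous midpoint-convex function is convex. ∎

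Each $r_t$ is linear in $z$, and step 4 keeps a halfspace in $z$. So the density of $\mu_t$ is $e^{-d\psi-\beta\|z\|^2/2}$ times a log-concave function. By step 1, the mean of $z$ under $\mu_t$ is a positive multiple of $(x_t,1)$.

**Lemma 3.3.** *Let $\mu$ be a probability measure on the cone whose density is $e^{-d\psi}$ times a log-concave function. Suppose its mean is a positive multiple of $(\hat x,1)$. For $\|u\|\le1$ and $v>0$, the set $S=\{z:\langle u,x-\hat x\rangle\le-v\}$ satisfies*
$$\mu(S)\le\min\big\{1-1/e,\ e^{1-dv^2/4}\big\}.$$

*Proof.* We may assume $u\ne0$. Within the cone, $A=\{z:\eta\langle u,x-\hat x\rangle\ge0\}$ is a halfspace containing the mean. By Lemma 2.2, $\mu(A)\ge1/e$. The first bound follows because $A$ and $S$ are disjoint.

Policies in $A$ and policies in $S$ are at least $v$ apart. So by Lemma 3.2, the density $p$ of $\mu$ satisfies
$$p\Big(\frac{z+z'}2\Big)\ge e^{dv^2/8}\sqrt{p(z)p(z')}\qquad(z\in A,\ z'\in S).$$
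Lemma 2.3 gives $\mu(A)\mu(S)\le e^{-dv^2/4}$, which yields the second bound. ∎

**Lemma 3.4.** *For $\theta>0$, let $\eta_\theta=\theta d\sqrt{\Lambda/T}$ and $E_\theta=Y\times[\eta_\theta,2\eta_\theta]$. Then*
$$-\ln\pi(E_\theta)\le d\Big(\Lambda+4\theta^2+6\big(\ln\tfrac1\theta\big)_+\Big).$$

*Proof.* Substitute $\xi=\eta\sqrt\beta$ in (3), dropping the common power of $\beta$. By the Gaussian moment bound, the normalizing constant is at most
$$\mathrm{vol}(X)\int_0^\infty\xi^{5d}e^{-\xi^2/2}\,d\xi\le1.26\,(5d)^{5d/2}\,\mathrm{vol}(X).$$
On $E_\theta$, the variable $\xi$ ranges over $[\theta\sqrt d,2\theta\sqrt d]$. So the unnormalized mass of $E_\theta$ is at least
$$(2T)^{-d}\,\mathrm{vol}(X)\,(\theta\sqrt d)^{5d+1}e^{-d-4\theta^2d}.$$
Divide, and use $\ln2+1+\ln1.26+\frac52\ln5<6$. ∎

*Proof of Theorem 3.1.* The function $r_t$ is linear in $z$, with a coefficient vector of squared norm at most 2. By step 1, it has mean zero under $\mu_t$. So (2) gives $\int e^{2r_t}d\mu_t\le e^{4/\beta}$.

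Let $S_t$ be the set kept in step 4, which is the whole cone if $v_t=0$. By Cauchy–Schwarz,
$$\frac{W_{t+1}}{W_t}=\int_{S_t}e^{r_t}\,d\mu_t\le\sqrt{\mu_t(S_t)}\;e^{2/\beta}.$$
If $v_t>0$, a weighted average of the two bounds in Lemma 3.3 gives
$$-\ln\mu_t(S_t)\ge\frac45(0.45)+\frac15\Big(\frac{dv_t^2}4-1\Big)\ge\frac{1+dv_t^2}{20}.$$
Since $W_1=1$ and $2T/\beta=2d\Lambda$, it follows that
$$\ln W_{T+1}\le2d\Lambda-\frac1{40}\sum_{t:\,v_t>0}(1+dv_t^2).\tag{5}$$

For a lower bound on $W_{T+1}$, take $\theta=T^{-1/2}$. The experts in $E_\theta$ are never removed, and each satisfies
$$\sum_t r_t\ge-2T\eta\ge-4d\sqrt\Lambda\ge-2d\Lambda.$$
Lemma 3.4 gives $-\ln\pi(E_\theta)\le d(\Lambda+4/T+3\ln T)\le4d\Lambda$. Hence $\ln W_{T+1}\ge-6d\Lambda$. Comparing this with (5) proves (4). ∎

All the upper rates in Theorem 2.1 follow from (4).

**Corollary 3.1.1.** *Algorithm 1 satisfies $M_T\le320\,d\Lambda$ and*
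$$V_T\le1+\min\Big\{160\sqrt d\,\Lambda,\ \ \sqrt{320\,T\Lambda},\ \ 16\,(320\,d\Lambda)^{\frac{d-1}{d+1}}\Big\}.$$

*Proof.* The bound on $M_T$ is immediate, and $V_T\le1+\sum_tv_t$. The first term of the minimum follows from $1+dv^2\ge2\sqrt d\,v$. The second follows from $\sum_tv_t^2\le320\Lambda$ and Cauchy–Schwarz.

For the third, consider a round with $v_t>0$. Since $X^*\ne\emptyset$, we have $u_t\ne0$ and $v_t\le2$. Put $\hat u_t=u_t/\|u_t\|$ and $h_t=v_t/2$, and define the cap
$$C_t=\{y:\|y-x_t\|\le1,\ \langle\hat u_t,y-x_t\rangle>1-h_t\}.$$
Every later $x_{t'}$ is an average of policies that survived round $t$, so $\langle\hat u_t,x_{t'}-x_t\rangle\le-v_t$. The unit ball around $x_{t'}$ therefore misses $C_t$. Hence the caps are disjoint, and they all lie in the ball of radius 2.

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, with $\omega_0=1$. The cap $C_t$ contains a circular cone of height $h_t$ and base radius $\sqrt{h_t}$. Its volume is thus at least $\omega_{d-1}h_t^{(d+1)/2}/d$. Since $\omega_d\le2\omega_{d-1}$,
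$$\sum_t h_t^{(d+1)/2}\le d\,2^{d+1}.$$
Hölder's inequality and $d^2\le2^{d+1}$ now give $\sum_th_t\le8M_T^{(d-1)/(d+1)}$. ∎

### 3.2 Efficiency

**Theorem 3.5.** *Algorithm 1 satisfies $\mathrm{Reg}_T\le1+7\sqrt T$.*

*Proof.* Assume $\mathrm{Reg}_T>1$, and define $Y$ using the best $x^*\in X^*$. By convexity, every $x\in Y$ satisfies
$$\sum_t\langle c_t,x_t-x\rangle\ge\mathrm{Reg}_T-1.$$
Take $\theta=\sqrt\Lambda$, so that $\eta_\theta=d\Lambda/\sqrt T$. Restricting the integral defining $W_{T+1}$ to $E_\theta$ and applying Lemma 3.4 gives
$$\ln W_{T+1}\ge\frac{d\Lambda}{\sqrt T}(\mathrm{Reg}_T-1)-5d\Lambda.$$
By (5), the left side is at most $2d\Lambda$. ∎

### 3.3 Learning When to Refuse

In setting (1), define the *excess* of a block as its expected loss on accepted predictions minus $\epsilon$ times its expected number of accepted predictions. Corollary 3.1.1 and Theorem 3.5 give the following.

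**Corollary 3.5.1.** *Suppose $0\in X$. For every data sequence and every base predictor:*

1. *The excess is at most $nG/T$ in all but $320\,d\Lambda$ blocks.*
2. *The total excess over any set of blocks is at most $nG(1+160\sqrt d\,\Lambda)$.*
3. *The expected number of refusals is at most $nG(1+7\sqrt T)$ above that of any policy meeting the target in every block.*

Short blocks already give a meaningful benchmark. Suppose the pairs $(\phi_i,l_i)$ happen to be i.i.d., and a policy has mean excess at most $-h<0$ per point. By Hoeffding's inequality, it meets the target in every block with probability at least $1-1/T$ once $n\ge h^{-2}\ln T$.

## 4 Adaptive Variants

### 4.1 Adapting to the Costs

*Adaptive ConePredict* differs from Algorithm 1 in two ways. Its prior has density proportional to $\eta^{5d}e^{-d\|x\|^2}$ on $X\times(0,1/4]$. In step 3 it uses the factor $1+r_t$ in place of $e^{r_t}$.

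**Theorem 4.1.** *Adaptive ConePredict satisfies (4) and the bounds of Corollary 3.1.1. For $x^*\in X^*$, let $D=\sum_t\langle c_t,x_t-x^*\rangle$ and $Q=\sum_t\langle c_t,x_t-x^*\rangle^2$. Then*
$$D\le11\sqrt{d\Lambda Q}+56\,d\Lambda.$$

*Proof.* Now $|r_t|\le1/2$. The factor $1+r_t$ is log-concave in $z$ and has mean 1 under $\mu_t$, so Lemma 3.3 still applies. If $v_t=0$, then $W_{t+1}=W_t$. Otherwise,
$$\frac{W_{t+1}}{W_t}\le\min\Big\{1-\frac1{2e},\ \frac32e^{1-dv_t^2/4}\Big\}\le e^{-(1+dv_t^2)/40},\tag{6}$$
where the last step takes the geometric mean with weights $9/10$ and $1/10$.

Let $s\in[\frac1{8T},\frac18]$. The set $Y\times[s,2s]$ has prior mass at least
$$(2T)^{-d}e^{-d}(4s)^{5d+1}\ge(2T)^{-7d}e^{-d}.$$
For $x\in Y$ we have $1+r_t(x,\eta)\ge(1-\frac1{2T})(1+r_t(x^*,\eta))$. Also $(1-\frac1{2T})^T\ge\frac12$, and $\ln(1+r)\ge r-r^2$ for $|r|\le\frac12$. Therefore
$$\ln W_{T+1}\ge\min_{s\le\eta\le2s}(\eta D-\eta^2Q)-7d\Lambda.\tag{7}$$

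Since $|D|\le2T$ and $Q\le4T$, the choice $s=1/(8T)$ gives $\ln W_{T+1}\ge-8d\Lambda$. With (6), this proves (4). The proof of Corollary 3.1.1 is unchanged.

If $D>0$, then (7) and $W_{T+1}\le1$ give $D\le7d\Lambda/s+4sQ$. Take $s=\min\{1/8,\sqrt{d\Lambda/Q}\}$, which lies in the permitted range. ∎

Suppose the costs satisfy, for some $\alpha>0$ and all $x\in X$,
$$f_t(x)\ge f_t(x_t)+\langle c_t,x-x_t\rangle+\alpha\langle c_t,x-x_t\rangle^2,$$
as exp-concave and strongly convex costs on $X$ do [25]. Then, for the best $x^*$,
$$\mathrm{Reg}_T\le D-\alpha Q\le(56+31/\alpha)\,d\Lambda.$$
The algorithm does not need to know $\alpha$.

### 4.2 Finite Pools of Imperfect Predictors

We now return to single predictions and allow the benchmark to err. In each round, each of $N\ge2$ predictors either refuses or offers a prediction. The meta-algorithm follows one offer or refuses, and then the loss in $[0,1]$ of every offer is revealed.

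Call a predictor *reliable* if its total loss is at most $B$, and assume that one exists. Let $T_i$ be the number of offers made by predictor $i$. Let $T^*$ and $L^*$ be the expected number of predictions and the expected loss of the meta-algorithm. Put $H=B+\ln N$.

> **Algorithm 2: Finite pool, with refusal allowance $0<R\le T$**
>
> For epochs $j=1,2,\dots$, reset all weights to 1 and put $\eta=H/(2^{j-1}R)$. In each round:
> 1. Let $q$ be the fraction of the weight on predictors that make an offer.
> 2. With probability $w=\eta^{-1}\ln(1-q+qe^\eta)$, follow an offer drawn in proportion to weight. Otherwise refuse.
> 3. Multiply the weight of each offering predictor by $e^{\eta-l}$, where $l$ is its loss.
> 4. End the epoch once its expected loss reaches $6H$.

**Theorem 4.2.** *Algorithm 2 satisfies $T^*\ge T_i-R$ for every reliable predictor $i$, and*
$$L^*\le(6H+1)\big(1+\log_2(T/R)\big).$$

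*Proof.* Let $\bar l$ be the weighted mean loss of the offers in a round, so that the expected loss is $w\bar l$. Since $e^{-l}\le1-l/2$ on $[0,1]$, the total weight is multiplied by at most
$$e^{\eta w}(1-q'\bar l/2),\qquad q'=\frac{qe^\eta}{1-q+qe^\eta}.$$
The function $\eta\mapsto\ln(1-q+qe^\eta)$ is convex, vanishes at 0 and has derivative $q'$. Hence $q'\ge w$, and the factor is at most $\exp(\eta w-w\bar l/2)$.

At the end of an epoch, compare the total weight with the weight of a reliable predictor $i$. With all quantities restricted to that epoch,
$$\eta\,(T^*-T_i)\ge L^*/2-H.$$
So a completed epoch $j$ contributes at least $2^jR$ to $T^*-T_i$. An unfinished epoch $j$ contributes at least $-2^{j-1}R$, which the preceding epoch covers if $j>1$. This proves the first claim.

Epoch $j$ can be completed only if $2^jR\le T$. Each epoch has expected loss at most $6H+1$, which proves the second claim. ∎

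## 5 Lower Bounds

### 5.1 Convex Policies

The adversary uses costs to draw the algorithm toward a feasible point, and then cuts it off. The following structure allows this to be repeated while the waiting time grows by only a constant factor per repetition.

**Definition 5.1.** Let $\delta>0$ and $\kappa\ge1$. A *$(k,\delta,\kappa)$-chain* consists of points $p_1,\dots,p_k$ of norm at most $1/2$ and 1-Lipschitz affine functions $a_1,\dots,a_k$ such that
$$a_j(p_j)=0,\qquad \delta\le a_j(p_i)\le\kappa\delta(i-j)^2\quad\text{for }i>j.$$

**Lemma 5.1.** *Suppose $\mathbb R^{d_0}$ contains a $(k,\delta,\kappa)$-chain. Let $m\ge0$ be an integer with $d_0+m\le d$, and suppose*
$$2(16\kappa)^kR/\delta+k\max\{m,1\}\le T.\tag{8}$$
*If $m=0$, then $\mathcal V(d,T,R)\ge\frac34(k-1)\delta$. If $m\ge1$, then $\mathcal V(d,T,R)\ge\frac18(k-1)\,m\min\{\delta,m^{-1/2}\}$.*

*Proof.* On a fixed sequence, $\mathbb Ex_t$ depends only on earlier functions. By Jensen's inequality, playing this mean increases neither the regret nor the violation. We may therefore assume that the algorithm is deterministic, and build the sequence knowing $x_t$.

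Write $x'$ for the first $d_0$ coordinates of $x$ and $x''$ for the next $m$. If $m\ge1$, put $\rho=\frac12\min\{\delta,m^{-1/2}\}$. We run phases $j=1,\dots,k-1$. Phase $j$ has two kinds of rounds and ends after $\max\{m,1\}$ strikes.

*Waiting rounds.* If $a_j(x_t')>\delta/4$, use $f_t(x)=a_j(x')_+$ and $g_t=0$.

*Strikes.* Otherwise use $f_t=0$. If $m=0$, use $g_t(x)=\delta-a_j(x')$, so the violation is at least $3\delta/4$. If $m\ge1$ and this is strike number $i$ of the phase, choose $\sigma_i\in\{\pm1\}$ with $\sigma_ix''_{t,i}\le0$, and use
$$g_t(x)=\tfrac12\Big[\rho\big(1-2a_j(x')/\delta\big)-\sigma_ix''_i\Big].$$
This function is 1-Lipschitz, and the violation is at least $\rho/4$.

After the last phase, use zero functions.

Every constraint of phase $j$ holds at all points with $x'=p_{j'}$ for some $j'>j$ and $x''\in[-\rho,\rho]^m$. These points lie in the unit ball, taking any remaining coordinates to be zero. So the full sequence is feasible. It remains to show that the phases finish within $T$ rounds.

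At any time before the last strike of phase $j$, some point with $x'=p_j$ satisfies all constraints so far. For $m\ge1$, take $x''=\rho\sigma$, filling in the unchosen signs arbitrarily. This point has cost zero in phase $j$.

Let $\tau_i$ be the number of waiting rounds of phase $i$ played so far. Pad the current sequence with zero functions and apply the regret guarantee. All costs are nonnegative, so
$$\tau_j\,\delta/4\le R+\kappa\delta\sum_{i<j}(j-i)^2\tau_i.$$
Put $\Gamma=16\kappa$. Since $\sum_{n\ge1}n^2\Gamma^{-n}\le2/\Gamma$, induction on $j$ gives
$$\tau_j\le\frac R\delta\Big(4+\frac{\Gamma^j}2\Big)\le\frac R\delta\,\Gamma^j.$$
By (8), the waiting rounds and strikes together number fewer than $T$. So every phase finishes, and adding the violations proves the lemma. ∎

*Proof of the lower bounds in Theorem 2.1.* We build chains on paraboloids. For $y\in\mathbb R^{d_0-1}$ with $\|y\|\le1/4$ and $h\in[0,1/16]$, put
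$$p_{y,h}=(y,\ \|y\|^2+h),\qquad a_{y,h}(x)=\tfrac12\big(x_{d_0}-2\langle y,x_{<d_0}\rangle+\|y\|^2-h\big),$$
where $x_{<d_0}$ denotes the first $d_0-1$ coordinates. Then $\|p_{y,h}\|\le1/2$, the function $a_{y,h}$ is 1-Lipschitz, and
$$a_{y,h}(p_{\tilde y,\tilde h})=\tfrac12\big(\|\tilde y-y\|^2+\tilde h-h\big).\tag{9}$$

*(a)* Take $d_0=d$ and $m=0$. For an integer $n\ge1$, let $s=1/(4n\sqrt d)$. Use the $k=n^{d+1}$ pairs
$$y\in\{0,s,\dots,(n-1)s\}^{d-1},\qquad h\in\{0,s^2,\dots,(n^2-1)s^2\}.$$
List them by increasing $h$. Within each level, follow a Hamiltonian path of the grid, reversing its direction on alternate levels. Consecutive pairs then differ by one grid step in one coordinate. By (9), this is a $(k,s^2/2,1)$-chain.

Take the largest $n$ with $16^k\le T^{\gamma/2}$, so that $n=\Theta((\log T)^{1/(d+1)})$. Condition (8) holds for large $T$, and Lemma 5.1 gives
$$\mathcal V(d,T,R)\ge\frac{3(n^{d+1}-1)}{128\,d\,n^2}=\Omega\Big((\log T)^{\frac{d-1}{d+1}}\Big).$$

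*(b)* Take $d_0=\lceil d/2\rceil+1$ and $h=0$. By comparing volumes, a maximal $\frac1{32}$-separated subset of the ball of radius $\frac14$ in $\mathbb R^{d_0-1}$ has at least $8^{d_0-1}\ge e^d\ge\ln T$ points. By (9), any $k$ of them give a $(k,2^{-11},2^8)$-chain.

Take the largest $k$ with $2^{12k}\le T^{\gamma/2}$, so that $k=\Theta(\log T)$ and $k\le\ln T$. Let
$$m=\min\big\{d-d_0,\ \lfloor T/(2k)\rfloor\big\}.$$
For large $T$, we have $m\ge1$ and (8) holds. Lemma 5.1 gives
$$\mathcal V(d,T,R)=\Omega(k\sqrt m)=\Omega\Big(\min\big\{\sqrt d\log T,\sqrt{T\log T}\big\}\Big).\qquad∎$$

The bound on $M_T$ is also optimal for $d\log T\le T$, even with zero costs. Keep an interval for each coordinate, initially $[-d^{-1/2},d^{-1/2}]$. With probability at least $1/2$, the algorithm's coordinate lies on a particular closed side of the midpoint. Constrain it to the outer quarter on the other side. With that probability, the violation is at least a quarter of the interval's length. This can be repeated $\Omega(\log T)$ times per coordinate before that amount falls to $1/T$.

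### 5.2 Finite Pools

**Theorem 5.2.** *Let $k=\lfloor\log_{10}(T/R)\rfloor\ge1$, $N\ge\max\{4,k^2\}$ and $R\ge B+\log_2N$. Suppose a meta-algorithm always satisfies $T^*\ge T_i-R$ for every reliable predictor $i$. Then on some sequence,*
$$L^*=\Omega\big((B+\log N)\log(T/R)\big).$$

*Proof.* We give two constructions, each with $k$ phases and fresh predictors in every phase. Given the sequence so far and the current offers, let $w$ be the probability that the algorithm predicts. If $w\ge1/2$, give every offer loss 1 and call the round a strike. Otherwise give every offer loss 0.

Padding with rounds that have no offers shows that the guarantee holds on every prefix. Let $t$ be the number of rounds before the current phase. When the phase starts, the algorithm leads a fresh predictor by at most $t$ predictions.

*First construction.* One predictor makes offers until $\lfloor B\rfloor$ strikes have occurred, so it stays reliable. Strikes do not reduce its lead over the algorithm, and each other round increases the lead by more than $1/2$. The phase therefore lasts at most $2(R+t)+B$ rounds. It costs the algorithm at least $\lfloor B\rfloor/2$.

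*Second construction.* Let $m=\lfloor\log_2(N/k)\rfloor$, which is $\Omega(\log N)$, and let $n=\lfloor8(R+t)/m\rfloor+1$. Start with $2^m$ candidates and halve them $m$ times as follows. One half makes offers for $n$ rounds or until a strike. If a strike occurs, keep the other half. Otherwise keep the offering half.

The last candidate has loss zero. It gains at least $n/2$ on the algorithm in each step without a strike, and loses at most $n$ in each step with one. With at most $m/4$ strikes, it would gain at least
$$\frac{3mn}8-\frac{mn}4=\frac{mn}8>R+t,$$
contradicting the guarantee. So the phase costs at least $m/8$, and it lasts at most $8(R+t)+m$ rounds.

In both constructions, a phase multiplies $R+t$ by at most 10, so $k$ phases fit within $T$ rounds. The better of the two gives $L^*\ge k\max\{\lfloor B\rfloor/2,\ m/8\}$. ∎

## 6 Conclusion

Optimal regret under adversarial convex constraints requires only logarithmically many violations. Exponential weighting over policies and learning rates achieves this because, on the cone, it is also a center-of-gravity method. As a result, a system can learn its refusal rule from arbitrary data while meeting the error target, up to a small tolerance, in all but $O(d\log T)$ blocks.

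Two questions remain. First, ConePredict computes the mean of a log-concave density in each round. Sampling is the natural way to approximate it, but we have not analyzed the running time. Second, we have not determined the minimax violation to within absolute constants when $d$ tends to infinity more slowly than $\log\log T$.
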